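# The number of cuts replaced by an exact block in dual block-angular decomposition

Claude

*Autonomous unpublished manuscript*

Kiwiel's decomposition method for a linear program with $n$ blocks and $N$ linking variables keeps one block exact and describes the others by up to $N+2$ cuts. A method with no exact block needs no more. This paper asks how many cuts a well-chosen exact block can replace, for solvable programs with finite-valued block functions. If a cut is any sum of basic linearizations of the other blocks, the worst-case answer is exactly $\lceil N/n\rceil$, and a descent method that changes its exact block terminates finitely with at most $N+2-\lceil N/n\rceil$ cuts. If all blocks must be linearized at a common point, as in Kiwiel's method, optimality can always be certified with fewer than $N+1$ cuts if and only if $n\leqslant N+1$. For such cuts the guaranteed saving is $\lceil N/2\rceil$ when $n=2$, and is determined up to a factor $n$ in general.

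## 1. Introduction

This paper studies the storage needed to solve by decomposition the linear program

$$\begin{aligned}&\text{minimize }\sum_{i=1}^n\langle c^i,z^i\rangle\quad\text{over } z^i\in R^{n_i},\ x\in R^N\\ &\text{subject to } A_iz^i+B_ix\leqslant b^i\quad\text{for } i=1,\dots,n,\end{aligned}\tag{1.1}$$

where $n\geqslant2$ and $N\geqslant 1$. We assume throughout that the functions

$$f_i(x)=\min\{\langle c^i,z^i\rangle: A_iz^i\leqslant b^i-B_ix\}$$

are finite on $R^N$ and that $f=\sum_i f_i$ is bounded below, so that $f$ has a minimizer. By duality,

$$f_i(x)=\max\{\langle\lambda,B_ix-b^i\rangle:\lambda\in D_i\},\qquad D_i=\{\lambda\geqslant0:A_i^T\lambda=-c^i\}.\tag{1.2}$$

The finitely many affine functions of $x$ given by the vertices of $D_i$ will be called the *pieces* of $f_i$. They are the linearizations that the simplex method produces.

The method of Kiwiel [4] solves subproblems of the form

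$$\text{minimize } F(x)+\tfrac12|x-x^k|^2,\qquad F=f_i+\max_{\varphi\in C}\varphi .\tag{1.3}$$

Block $i$ enters with all its constraints, while $C$ is a set of *cuts*, that is, affine minorants of $f_{(i)}=\sum_{l\neq i}f_l$. The method combines descent and finite termination with the bound $|C|\leqslant N+2$, made up of $N+1$ retained cuts and a new one. This bound comes from Carathéodory's theorem and makes no use of the exact block. It is natural to ask how many cuts that block is worth.

Call $C$ a *certificate* for block $i$ if $\inf F=\min f$. The exact stopping test of [4] can only be passed with a certificate. We consider two kinds of cuts.

* A *common cut* is $f_{(i)}(y)+\sum_{l\ne i}\langle g_{f_l}(y),\cdot-y\rangle$, where $y\in R^N$ and $g_{f_l}(y)\in\partial f_l(y)$ are given subgradient mappings. These are the cuts of [4].
* A *mixed cut* is a sum of pieces, one of each $f_l$ with $l\neq i$. The pieces may come from different points.

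Let $s_{\rm mix}(n,N)$ be the least $s$ such that every problem (1.1) has, for some block, a certificate of at most $s$ mixed cuts. Define $s_{\rm com}(n,N)$ in the same way for common cuts and arbitrary subgradient mappings. The choice of the block must be left free, since a constant $f_i$ replaces nothing. Put

$$M=N-\lceil N/n\rceil,\qquad K=\lfloor (N+1)/n\rfloor .$$

We prove that

$$s_{\rm mix}(n,N)=M+1,$$

and we give a finitely terminating descent method whose subproblem has at most $M+2$ mixed cuts, built from at most $M+n$ stored pieces. Both numbers are within one of the worst-case minimum. With two blocks, about half of the cuts of [4] are dispensable. For common cuts we prove that

$$N+1-K\ \leqslant\ s_{\rm com}(n,N)\ \leqslant\ N+1-\lceil K/n\rceil ,$$

with equality on the left if $n=2$ or $n>(N+1)/2$. Thus the $N+1$ retained cuts of [4] are needed in the worst case exactly when $n\geqslant N+2$. The upper bounds for common cuts assert the existence of small certificates and do not come with an algorithm.

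The finite cutting-plane methods known to us all allow at least $N+1$ cuts. Besides [4], the closest are the regularized decomposition method of Ruszczyński [7], which stores $N+2n$ pieces, and the limited-memory Kelley method of Zhou, Gupta and Udell [9], which stores $N+1$ cuts for composite submodular problems. Partial Benders decomposition [1] also keeps some blocks in the master problem, with the aim of strengthening it. Aggregate methods [3] store only a few convex combinations of cuts, but are not guaranteed to terminate. Our lower bounds do not cover such combinations. Our method rests on the dimension count behind the Shapley–Folkman lemma [8], which also underlies [7]. What we add is to hold exactly, at each iteration, the block that would be the most expensive to describe.

Section 2 describes the method and Section 3 proves that it terminates. Section 4 gives the matching lower bound, Section 5 treats common cuts, and Section 6 concludes. We write $|\cdot|$ for the Euclidean norm or for cardinality, and $\nabla\varphi$ for the gradient of an affine function $\varphi$.

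## 2. The method

The method maintains a point $x^k$, the index $i$ of the exact block, a set $S_l$ of pieces of $f_l$ for each $l\neq i$, and a set $C$ of mixed cuts formed from these pieces.

ALGORITHM 2.1.

STEP 0 (INITIALIZATION). Choose $x^1\in R^N$ and set $i=k=1$. For each $l\neq i$ let $S_l$ consist of one piece of $f_l$, and let $C$ consist of the sum of these pieces.

STEP 1 (TRIAL POINT). Let $F_k=f_i+\max_{\varphi\in C}\varphi$, and find the solution $y^k$ of (1.3) with $F=F_k$.

STEP 2 (STOPPING AND DESCENT TESTS). If $F_k(y^k)\geqslant f(x^k)$, stop. Otherwise set $x^{k+1}=y^k$ if $F_k(y^k)=f(y^k)$ (serious step), and $x^{k+1}=x^k$ if not (null step).

STEP 3 (SELECTION). To $\lambda\in D_i$ and probability vectors $w_l$ on $S_l$, $l\ne i$, associate the affine functions

$$\alpha_i(x)=\langle\lambda,B_ix-b^i\rangle,\qquad \alpha_l=\sum_{\psi\in S_l}w_l(\psi)\,\psi,\qquad \alpha=\sum_{l=1}^n\alpha_l .$$

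Find an optimal vertex $(\lambda,w)$ of the linear program

$$\text{maximize }\alpha(y^k)\quad\text{subject to }\nabla\alpha=x^k-y^k.\tag{2.1}$$

Delete the pieces of weight zero, and set $d_l=|S_l|-1$ for $l\neq i$. Let $d_i$ be the dimension of the smallest face $\Lambda$ of $D_i$ containing $\lambda$.

STEP 4 (BLOCK EXCHANGE). Choose $i'$ with the largest $d_{i'}$. If $i'\neq i$, discard $S_{i'}$ and write $\lambda$ as a convex combination of at most $d_i+1$ vertices of $\Lambda$. Record the corresponding pieces and weights as $S_i$ and $w_i$, and then set $i=i'$.

STEP 5 (CUT ASSEMBLY). For each $l\ne i$ divide $[0,1)$ into consecutive half-open intervals of lengths $w_l(\psi)$, labelled by $\psi\in S_l$. Each interval of the common refinement of these partitions carries one label for each $l\neq i$, and the sum of its labels is a mixed cut. Let $C$ be the set of these cuts.

STEP 6 (NEW CUT). For each $l\neq i$ pick a member of $S_l$ with the largest value at $y^k$. If this value is below $f_l(y^k)$ for some $l$, then for one such $l$ pick instead a piece attaining $f_l(y^k)$ and add it to $S_l$. Add the sum of the picked pieces to $C$. Increase $k$ by 1 and return to Step 1.

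Only one subproblem (1.3) is solved per iteration. The descent test is the one for which finite termination is proved in [4]. Problem (2.1) involves only the data of block $i$ and the stored pieces.

The vertices in Step 4 can be generated one at a time, as in the usual proof of Carathéodory's theorem, and only the $N+1$ coefficients of each resulting piece are kept. Step 5 is the north-west corner rule for transportation problems.

## 3. Convergence

We work under the assumptions of Section 1 and suppose that all computations are exact.

THEOREM 3.1. *Algorithm 2.1 is well defined, and $f(x^{k+1})<f(x^k)$ at every serious step. It never holds more than $M+2$ cuts or more than $M+n$ pieces. It stops after finitely many iterations with a minimizer $x^k$ of $f$ and a certificate $C$.*

Proof. (i) *Steps 3 and 4 can be executed.* Write (1.3) as a quadratic program. Its optimality conditions give $\lambda\in D_i$ and a convex combination $\bar\varphi$ of the cuts in $C$ such that the function $\langle\lambda,B_i\cdot-b^i\rangle+\bar\varphi$ has gradient $x^k-y^k$ and takes the value $F_k(y^k)$ at $y^k$. Every cut in $C$ is a sum of stored pieces, so this is a feasible point of (2.1). The objective of (2.1) is at most $f(y^k)$, and its variables are nonnegative. Hence an optimal vertex exists, and it satisfies

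$$\alpha(x)\geqslant F_k(y^k)+\langle x^k-y^k,x-y^k\rangle\quad\text{for all }x.\tag{3.1}$$

This vertex lies in the relative interior of the product of $\Lambda$ and the probability simplices on the reduced sets $S_l$. The map $(\lambda,w)\mapsto\nabla\alpha$ is injective on the affine hull of this product, since otherwise the vertex would be the midpoint of a feasible segment. Therefore

$$d_1+\dots+d_n\leqslant N.\tag{3.2}$$

A recession direction $r$ of $\Lambda$ satisfies $B_i^Tr=0$, because (1.2) is finite for every $x$. By injectivity $r=0$. Thus $\Lambda$ is a polytope of dimension $d_i$, and the decomposition in Step 4 exists.

(ii) *Storage.* Let $d=\sum_ld_l$. After Step 4 we have $d_i\geqslant\lceil d/n\rceil$, so (3.2) gives

$$\sum_{l\neq i}(|S_l|-1)\leqslant d-\lceil d/n\rceil=\lfloor(1-1/n)d\rfloor\leqslant M .$$

At that moment at most $M+n-1$ pieces are stored. The partitions of Step 5 have at most $M$ interior breakpoints altogether, so they give at most $M+1$ cuts. Step 6 adds at most one piece and one cut. Step 4 discards before it generates, so the bounds hold throughout.

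(iii) *Null steps.* Weighted by the lengths of their intervals, the cuts of Step 5 average to $\sum_{l\neq i}\alpha_l$. Since $f_i\geqslant\alpha_i$, already after Step 5 we have

$$f_i+\max_{\varphi\in C}\varphi\geqslant\alpha.\tag{3.3}$$

Suppose that iteration $k$ is a null step. The members of $S_l$ first picked in Step 6 have values at least $\alpha_l(y^k)$ at $y^k$. If one of them is replaced, then $F_{k+1}(y^k)>\alpha(y^k)\geqslant F_k(y^k)$. If none is, then $F_{k+1}(y^k)=f(y^k)>F_k(y^k)$.

Let $\theta_k$ be the optimal value of (1.3) at iteration $k$. By (3.1) and (3.3),

$$F_{k+1}(x)+\tfrac12|x-x^k|^2\geqslant\theta_k+\tfrac12|x-y^k|^2\quad\text{for all }x,$$

and we have just seen that the inequality is strict at $x=y^k$. Hence $\theta_{k+1}>\theta_k$. There are only finitely many pairs $(i,C)$, so every run of null steps is finite.

(iv) *Serious steps.* We use the standard argument for the proximal point method (cf. [6]). At a serious step, $f(y^k)=F_k(y^k)<f(x^k)$. From (3.1) and $\alpha\leqslant f$ we get $x^k-y^k\in\partial f(y^k)$, and so $f(x^k)-f(y^k)\geqslant|x^k-y^k|^2$. The mapping $\partial f$ has finitely many values, so there is $\delta>0$ such that any point with a subgradient of norm less than $\delta$ is a minimizer. Each serious step therefore either reaches a minimizer, after which no serious step can occur, or lowers $f$ by at least $\delta^2$. Since $f$ is bounded below, there are finitely many serious steps. By (iii), the algorithm stops.

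(v) *Termination.* At the last iteration,

$$F_k(y^k)+\tfrac12|y^k-x^k|^2\leqslant F_k(x^k)\leqslant f(x^k)\leqslant F_k(y^k).$$

Thus $y^k=x^k$, so $x^k$ minimizes $F_k$, and $F_k(x^k)=f(x^k)$. As $F_k\leqslant f$, it follows that $\min F_k=\min f=f(x^k)$. ■

## 4. A lower bound for mixed cuts

Let $x^*$ minimize $f$. If $C$ is a certificate for block $i$, then $x^*$ also minimizes $F$, and so

$$0\in\partial f_i(x^*)+\operatorname{conv}\{\nabla\varphi:\varphi\in C\}.\tag{4.1}$$

Conversely, (4.1) makes $C$ a certificate if all its cuts are *exact* at $x^*$, that is, equal to $f_{(i)}(x^*)$ there.

THEOREM 4.1. *We have $s_{\rm mix}(n,N)=M+1$. Moreover, there is a problem (1.1) with rational data for which every certificate of mixed cuts, for every block, has at least $M+1$ cuts and involves at least $M+n-1$ pieces.*

Proof. (i) When Algorithm 2.1 stops, execute Steps 3–5 once more. By (3.1) and (3.3), the resulting set of at most $M+1$ cuts is a certificate.

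(ii) Let $\gamma_j=(N+1)^{-j}$ for $j\geqslant0$. We claim that, for $J\subset\{1,\dots,N\}$, a representation of $(\gamma_j)_{j\in J}$ as a convex combination of vectors in $\{0,1\}^J$ has at least $|J|+1$ terms. We may assume that it has at most $N$ terms. For each $j\in J\cup\{0\}$, the number $\gamma_j$ is then a sum of at most $N$ of the weights, and the largest of these lies in $(\gamma_{j+1},\gamma_j]$. These $|J|+1$ intervals are disjoint, which proves the claim.

Split $\{1,\dots,N\}$ into sets $J_1,\dots,J_n$, possibly empty, of at most $\lceil N/n\rceil$ elements each. Let

$$f_l(x)=\min\Big\{\sum_{j\in J_l}z_j:\ z_j\geqslant(1-\gamma_j)x_j,\ z_j\geqslant-\gamma_jx_j\ \text{ for } j\in J_l\Big\},$$

with $f_l=\min\{z:z\geqslant0\}=0$ if $J_l$ is empty. Then $x^*=0$ minimizes $f$. The gradient of a piece of $f_l$ vanishes outside $J_l$, and for $j\in J_l$ its $j$-th coordinate is $\sigma_j-\gamma_j$ with $\sigma_j\in\{0,1\}$.

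Let $C$ be a certificate for block $i$. Reading (4.1) in the coordinates outside $J_i$ and applying the claim gives $|C|\geqslant N-|J_i|+1\geqslant M+1$. Reading it in the coordinates $J_l$, $l\neq i$, shows that at least $|J_l|+1$ pieces of $f_l$ occur. Summing over $l\neq i$ gives at least $M+n-1$ pieces. ■

With no exact block, the same example needs $N+1$ mixed cuts. In the worst case, therefore, the exact block replaces precisely $\lceil N/n\rceil$ of them.

## 5. Common cuts

Step 5 combines pieces that the subgradient mappings need never return at one point. Excluding such combinations changes the answer.

THEOREM 5.1. *We have*

$$N+1-K\leqslant s_{\rm com}(n,N)\leqslant N+1-\lceil K/n\rceil,$$

*with equality on the left if $n=2$ or $n>(N+1)/2$. In particular, $s_{\rm com}(n,N)\leqslant N$ if and only if $n\leqslant N+1$.*

We first restate the upper bound geometrically. Fix a minimizer $x^*$, and put $P_l=\partial f_l(x^*)$ and $P=\sum_lP_l$. These are polytopes, and $0\in P$. The face of $P$ exposed by a direction is the sum of the faces of the $P_l$ exposed by that direction. In particular, a vertex $v$ of $P$ has a unique decomposition $v=\sum_lv_l$ with $v_l\in P_l$. Every vertex of $\sum_{l\ne i}P_l$ has the form $v-v_i$, since it can be exposed by a direction that also exposes a vertex of $P_i$.

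Let $e$ expose $v$, and let $y=x^*+\tau e$ with $\tau>0$ small. Only pieces active at $x^*$ can be active at $y$, so $\partial f_l(y)=\{v_l\}$ for every $l$. Whatever the subgradient mappings are, the common cut at $y$ is then exact at $x^*$ and has gradient $v-v_i$.

For $q\in P$, let $\kappa_i(q)$ be the least size of a set $V$ of vertices of $P$ such that

$$q\in P_i+\operatorname{conv}\{v-v_i:v\in V\}.$$

By (4.1), block $i$ has a certificate of at most $\kappa_i(0)$ common cuts. Two properties of $\kappa_i$ will be used.

(a) If $q$ lies in a face of $P$ of dimension $d$, then $\kappa_i(q)\leqslant d+1$ for every $i$, by Carathéodory's theorem.

(b) If $q$ is a convex combination of points $q^r\in P$, then $\kappa_i(q)\leqslant\sum_r\kappa_i(q^r)$, because $P_i$ is convex.

The main step is to improve (a) by one in dimension $n-1$.

LEMMA 5.2. *If $q$ lies in a face of $P$ of dimension at most $n-1$, then $\kappa_i(q)\leqslant n-1$ for some $i$.*

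Proof. By (a) we may assume that the face has dimension $d=n-1$. Call it $G^d$. A polytope is the union of the pyramids from any one vertex over the facets missing that vertex. Hence there are faces $G^d\supset\dots\supset G^1\supset G^0=\{v^0\}$ with $\dim G^j=j$, and vertices $v^j\in G^j\setminus G^{j-1}$, such that $q$ is a convex combination $\sum_{j=0}^d\mu_jv^j$.

Let $L_j$ be the linear span of $G^j-v^0$. For $j\geqslant 1$, let $u_j$ be the linear functional on $L_j$ that vanishes on $L_{j-1}$ and has $u_j(v^j-v^0)=1$. It is nonnegative on $G^j-v^0$, because $G^{j-1}$ is a facet of $G^j$.

The points $v_l^j$ and $v_l^0$ both lie in the face of $P_l$ that is a summand of $G^j$. Hence $v^0+(v_l^j-v_l^0)\in G^j$. It follows that $v^j_l-v^0_l\in L_j$, and that the numbers $t_{lj}=u_j(v_l^j-v_l^0)$ satisfy

$$t_{lj}\geqslant0,\qquad\sum_{l=1}^nt_{lj}=1\quad\text{for } j=1,\dots,d.$$

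Choose $i$ with $\sum_jt_{ij}\geqslant d/n$, and write $t_j=t_{ij}$, $a^j=v_i^j$ and $h^j=v^j-v^j_i$. Then $h^j-h^0\in L_j$ and $u_j(h^j-h^0)=1-t_j$.

If some $t_j=1$, the $j$ vectors $h^1-h^0,\dots,h^j-h^0$ lie in $L_{j-1}$. Then $h^0,\dots,h^d$ are affinely dependent, so $\sum_j\mu_jh^j$ is a convex combination of $d$ of them, and $\kappa_i(q)\leqslant d$.

Otherwise $h^1-h^0,\dots,h^j-h^0$ is a basis of $L_j$ for every $j$, and $H=\operatorname{conv}\{h^0,\dots,h^d\}$ is a $d$-simplex. The convex set $Q=q-\operatorname{conv}\{a^0,\dots,a^d\}$ meets $H$ at $\sum_j\mu_jh^j$. It lies in the affine hull of $H$, since all differences of the $a^j$ are in $L_d$.

Let $\xi_0,\dots,\xi_d$ be the barycentric coordinates of $H$. For $j\geqslant1$, the linear part of $\xi_j$ vanishes on $L_{j-1}$ and equals 1 at $h^j-h^0$, so it agrees with $u_j/(1-t_j)$ on $L_j$. Therefore

$$\sum_{j=0}^d\xi_j(q-a^j)=\sum_{j=0}^d\xi_j(q-a^0)-\sum_{j=1}^d\frac{t_j}{1-t_j}\leqslant1-\frac d{n-1}=0 .$$

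The inequality holds because $t/(1-t)$ is convex and increasing on $[0,1)$ and the mean of the $t_j$ is at least $1/n$.

Thus some point $q-a^j$ of $Q$ is outside the relative interior of $H$. Since $Q$ is convex and meets $H$, it meets a facet of $H$. That facet has $d$ vertices, so $\kappa_i(q)\leqslant d$. ■

To apply Lemma 5.2 many times, we divide the origin among faces of small dimension. Let $W=\{\theta(q,1):\theta\geqslant0,\ q\in P\}\subset R^{N+1}$. For $w\in W$, let $\rho(w)$ be the dimension of the smallest face of the cone $W$ containing $w$. If $w=\theta(q,1)$ with $\theta>0$, then $q$ lies in a face of $P$ of dimension $\rho(w)-1$. We claim no novelty for the next lemma. Decompositions of this type are studied by Lawrence and Soltan [5] and, with prescribed weights, by Dobbins [2].

LEMMA 5.3. *If $w\in W$ and $\rho(w)\leqslant r+s$ for integers $r,s\geqslant0$, then $w=w'+w''$ with $w',w''\in W$, $\rho(w')\leqslant r$ and $\rho(w'')\leqslant s$.*

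Proof. Replacing $W$ by its smallest face containing $w$, we may assume that $\dim W\leqslant r+s$. The set $Z=W\cap(w-W)$ is a polytope with $0$ and $w$ among its vertices.

Let $p$ be a vertex of $Z$ or a point on an edge. Let $L'$ and $L''$ be the spans of the smallest faces of $W$ containing $p$ and $w-p$. For $e\in L'\cap L''$ and small $\tau$ we have $p\pm\tau e\in Z$, so $\dim(L'\cap L'')\leqslant1$. Hence $\rho(p)+\rho(w-p)\leqslant r+s+1$, and so $\rho(p)\leqslant r$ or $\rho(w-p)\leqslant s$.

These two conditions define closed sets that cover the union of the vertices and edges of $Z$, which is connected. The first holds at $p=0$ and the second at $p=w$. Therefore both hold at some $p$. ■

Proof of Theorem 5.1. (i) *Upper bound.* Repeated use of Lemma 5.3 gives $(0,1)=w^0+w^1+\dots+w^K$ with all $w^r\in W$ and

$$\rho(w^0)\leqslant N+1-Kn,\qquad\rho(w^r)\leqslant n\quad\text{for } r=1,\dots,K .$$

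Put $\kappa_i^r=\kappa_i(q^r)$ if $w^r=\theta_r(q^r,1)\ne0$, and $\kappa_i^r=0$ if $w^r=0$. By (a), $\kappa_i^r\leqslant\rho(w^r)$ for all $i$ and $r$. By Lemma 5.2, for each $r\geqslant1$ some block $i$ has $\kappa_i^r\leqslant n-1$. One block $i$ does so for at least $\lceil K/n\rceil$ values of $r$. For that block, (b) gives

$$\kappa_i(0)\leqslant\sum_{r=0}^K\kappa_i^r\leqslant N+1-\lceil K/n\rceil .$$

(ii) *Lower bound.* Let $e^0,\dots,e^N\in R^N$ be affinely independent with sum zero. Take $n$ identical blocks

$$f_l(x)=\min\{z:z\geqslant\langle e^j,x\rangle\text{ for }j=0,\dots,N\},$$

and let each subgradient mapping return the active $e^j$ of least index. Then $x^*=0$, and every common cut has the form $(n-1)\langle e^j,\cdot\rangle$.

For a certificate, (4.1) provides probability vectors $\mu$ and $\nu$, with $\nu$ supported on the indices of the cuts present, such that $\sum_j(\mu_j+(n-1)\nu_j)e^j=0$. The coefficients in this relation must be equal, so each is $n/(N+1)$. Every absent index $j$ thus has $\mu_j=n/(N+1)$, and at most $K$ indices can be absent.

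(iii) *Equality.* If $n>(N+1)/2$, then $K\leqslant1$ and the two bounds coincide.

Let $n=2$, and let $p$ be a vertex of the nonempty polytope $P_1\cap(-P_2)$. The smallest faces of $P_1$ and $P_2$ containing $p$ and $-p$ have no common direction, for otherwise $p$ would not be a vertex. One of them, say that of $P_2$, therefore has dimension at most $\lfloor N/2\rfloor$. Applying Carathéodory's theorem in this face gives $\kappa_1(0)\leqslant\lfloor N/2\rfloor+1=N+1-K$.

The last assertion follows because $K\geqslant1$ exactly when $n\leqslant N+1$. ■

REMARK 5.4. For $n\geqslant3$, a certificate of at most $N+1-K$ common cuts also exists whenever every facet $G=\sum_lG_l$ of $P$ satisfies $\dim G=\sum_l\dim G_l$. This is trivial if $P$ is a point. Otherwise write $0$ as a convex combination of a vertex of $P$ and a point $q$ of a facet $G$, and choose $i$ with the largest $\dim G_i$. The face $\sum_{l\neq i}G_l$ of $\sum_{l\neq i}P_l$ has dimension at most $N-1-\lceil(N-1)/n\rceil$. Carathéodory's theorem and (b) give

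$$\kappa_i(0)\leqslant N+1-\lceil(N-1)/n\rceil\leqslant N+1-K.$$

## 6. Conclusions

For solvable problems with finite-valued block functions, a well-chosen exact block replaces $\lceil N/n\rceil$ mixed cuts, and in the worst case no more. Algorithm 2.1 obtains this saving while keeping descent and finite termination. We have not bounded its number of iterations or tested it numerically. With the common cuts of [4], a saving is guaranteed precisely when there are at most $N+1$ blocks.

We have not determined $s_{\rm com}(n,N)$ for $3\leqslant n\leqslant(N+1)/2$. Remark 5.4 shows that a problem needing more than $N+1-K$ common cuts would have to contain blocks whose subdifferentials have linearly dependent face directions.
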